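# The minimax estimating equation for longitudinal data. Information in a conditional marginal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a $p$-dimensional regression parameter can be estimated from longitudinal data when only the law of each single response is specified, conditionally on the previous individuals. The responses follow uniformly regular one-parameter exponential families, the covariates are bounded and non-random, and the parameter set is compact and convex. The numbers of visits and the dependence within individuals are unrestricted. A consistent estimator exists if and only if the design satisfies a divergence condition. Under this condition, we find the exact asymptotic minimax mean squared error among all estimators, and we attain it with a martingale estimating function. The role of the Fisher information is played by the covariances of random vectors which dominate all the marginal scores of an individual in the convex order. Dependence among individuals does not increase the asymptotic minimax risk for quadratic loss, or for a scalar parameter of interest. An example shows that, for other losses, it can multiply this risk by nearly $2^{p-1}$.

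## 1 Introduction

### 1.1 Background

A marginal model describes the response $y_{ij}$ of individual $i$ at visit $j$ through a linear predictor $\mathbf x_{ij}^T\beta$, and leaves open the joint law of $\mathbf y_i=(y_{i1},\dots,y_{im_i})^T$. Liang and Zeger [18] took the margins to be exponential families, and estimated $\beta$ by generalized estimating equations (GEE) built on a working correlation matrix. The asymptotic theory was developed in [24] and [4]. When the working matrix is correct, the GEE attains the efficiency bound of the model which specifies only the means [7].

Balan, Dumitrescu and Schiopu-Kratina [3] imposed the marginal assumptions conditionally on the previous individuals, who may then influence the correlation of the current one. They considered the martingale transforms

$$\sum_{i=1}^n \mathbf C_i(\beta)(\mathbf y_i-\mu_i(\beta)), \tag{1}$$

and found an asymptotically optimal member of this class. Their Theorem 3.9 requires that the correlation matrix of each individual be consistently predictable from the earlier ones. They verify this when all individuals share one correlation matrix. Other efficiency results also rest on a dependence structure which can be learned: see [11], [16], [25], and, for specified margins with a common unknown copula, [19].

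This leaves open which estimator is best in the model as it is stated. When individuals have their own schedules of visits and their own dependence structures, there may be no common correlation to learn. There is also no reason to restrict attention to the class (1). Nor can the problem be posed over all correlation matrices, since discrete margins exclude many of them [6].

Three works on unknown dependence are close to ours. Cocci and Plagborg-Møller [8] minimize a worst-case variance when a fixed number of asymptotically normal statistics have known variances and unknown correlations. De Oliveira, Ishii and Lin [9] study finite decision problems in which only the marginal experiments are known. With two states, they identify the worst case as the Blackwell supremum. Bołbotowski and Bouchitté [5] give a duality theory for the least variance of a law which dominates two given laws in the convex order. We use their duality, together with the principle of least Fisher information due to Huber [15].

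### 1.2 Our contribution

We study the conditional version of the model of [18], under the uniform regularity condition $(F)$ of Section 2. This condition includes bounded covariates and known dispersion. For binary responses with the logit link, the model is that of [3], with arbitrary numbers of visits and a compact convex parameter set.

Let $Z_{ij}$ be the score of the single response $y_{ij}$, and let $\succeq$ denote the convex order. We show that the Fisher information matrix should be replaced by the set

$$\mathfrak I_n(\beta)=\Big\{\sum_{i=1}^n \mathrm{Cov}(S_i):\ S_i\in L^2,\ S_i\succeq Z_{ij}\text{ for all } j\le m_i\Big\}. \tag{2}$$

The only further assumption is that $\sum_i\max_j(\mathbf x_{ij}^Tu)^2=\infty$ for all $u\ne0$. It is necessary for the existence of a consistent estimator (Theorem 6.1).

Our main result (Theorem 4.1) says that the minimax mean squared error for $L\beta$, among all estimators, is asymptotically

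$$\rho_n(L,\beta)=\sup_{\mathcal I\in\mathfrak I_n(\beta)}\mathrm{tr}(L\mathcal I^{-1}L^T). \tag{3}$$

The bound is attained by a martingale estimating function. This function has the form (1) for binary data, but is non-linear in general. For a scalar parameter $c^T\beta$, the bound is computed from least concave majorants. In this case, a randomized version of our estimator is asymptotically normal with variance $\rho_n$ under every law in the model.

We also examine the cost of the dependence among individuals which was introduced in [3]. By the results just described, it costs nothing for quadratic loss or for a scalar parameter. For independent individuals, one estimator is minimax for all bounded continuous bowl-shaped losses (Theorem 5.1). In the conditional model, the minimax risk for such a loss can be nearly $2^{p-1}$ times larger (Theorem 5.3). We do not determine its exact value for general non-quadratic vector losses.

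The main difficulty is that no constant may depend on $m_i$. Two lemmas deal with it. Lemma 3.6 bounds the total size of the optimal estimating functions, summed over all visits. Lemma 4.3 constructs least favourable joint laws whose margins are exactly correct. Approximately correct margins would not suffice, since a large cluster can reveal very small errors.

The article proceeds as follows. Section 2 contains the assumptions, and Section 3 studies the set (2). Section 4 gives the lower bound and the optimal estimating function. Section 5 compares independent and dependent individuals, and Section 6 treats consistency. The two lemmas above are proved in Appendices A and B.

## 2 The Model Assumptions and Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_q$ for the $L^q$ norm. For symmetric matrices, $A\le B$ means that $B-A$ is non-negative definite. We write $S\succeq Z$ if $Ef(S)\ge Ef(Z)$ for all convex $f$; it suffices to check Lipschitz convex functions. A *coupling* of given laws is a joint law with these margins. Constants denoted by $C$ never depend on $n$, $i$, $j$, $m_i$, $\beta$, or the law of the data.

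A *loss* is a bounded, continuous, even function $\ell\ge0$ with convex sublevel sets. Quadratic loss is always mentioned separately. By Anderson's inequality [1], $E\ell(N(0,\Sigma))$ is non-decreasing in $\Sigma$. We also use the minimax theorem of [12]: $\inf_x\max_yF=\max_y\inf_xF$, if $F$ is convex in $x$ on a convex set, and concave and continuous in $y$ on a compact convex set.

The parameter set $\mathcal T\subset\mathbb R^p$ is compact and convex, with non-empty interior. The integers $m_i\ge1$ are arbitrary and the covariates are non-random. For each $(i,j)$ we are given densities

$$f_{ij}(y;\theta)=\exp\{y\kappa_{ij}(\theta)-c_{ij}(\theta)\},\qquad \theta\in\Theta,$$

with respect to a measure $\nu_{ij}$ on $\mathbb R$, with mean $\mu_{ij}(\theta)$ and variance $\sigma_{ij}^2(\theta)$. Here $\Theta$ is a compact interval containing all the values $\mathbf x_{ij}^T\beta$. We assume throughout:

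$(F)$ Each $\kappa_{ij}$ is three times continuously differentiable, and there is a constant $K_0$ such that, for all $i,j,\theta$ and $l=1,2,3$,

$$\|\mathbf x_{ij}\|\le K_0,\quad |\kappa_{ij}^{(l)}|\le K_0,\quad \kappa_{ij}'\ge K_0^{-1},\quad \sigma_{ij}^2\ge K_0^{-1},\quad E_\theta e^{|y|/K_0}\le K_0.$$

This covers normal responses with known variance, logistic, probit and Poisson regression, bounded offsets, and responses of mixed types. Since $c_{ij}'=\kappa_{ij}'\mu_{ij}$ and $\mu_{ij}'=\kappa_{ij}'\sigma_{ij}^2$, we have

$$|\partial_\theta^l\log f_{ij}|\le C(1+|y|),\qquad |\partial_\theta^l f_{ij}|\le C(1+|y|)^l f_{ij},\qquad l=1,2,3. \tag{4}$$

Let $P_{ij}^\beta$ have density $f_{ij}(\cdot\,;\mathbf x_{ij}^T\beta)$. Its score is

$$Z_{ij}=Z_{ij}(y)=\kappa_{ij}'(\mathbf x_{ij}^T\beta)\,\{y-\mu_{ij}(\mathbf x_{ij}^T\beta)\}\,\mathbf x_{ij}.$$

Let $\mathcal F_i=\sigma(\mathbf y_1,\dots,\mathbf y_i)$. The **conditional marginal model** $\mathcal P_\beta$ consists of all the laws under which $y_{ij}$ has conditional law $P_{ij}^\beta$ given $\mathcal F_{i-1}$, for every $i,j$. We denote by $\mathcal P_\beta^{\rm ind}$ the subset with independent individuals. Estimators may be randomized. Our design condition is:

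$(D)$ $\ \sum_{i\ge1}\max_{j\le m_i}(\mathbf x_{ij}^Tu)^2=\infty$ for every $u\ne0$.

For each individual, choose a set $\mathcal S_i$ of at most $p$ visits whose covariates form a basis of the span of $(\mathbf x_{ij})_j$ with maximal volume. By Cramer's rule, every $\mathbf x_{ij}$ is a combination of these vectors with coefficients in $[-1,1]$. (This is the barycentric spanner of [2].) Put

$$\mathbf H_n=\sum_{i=1}^n\sum_{j\in\mathcal S_i}\mathbf x_{ij}\mathbf x_{ij}^T.$$

Condition $(D)$ says that $u^T\mathbf H_nu\uparrow\infty$ for every $u\ne0$. By compactness of the sphere, it is equivalent to $\lambda_{\min}(\mathbf H_n)\to\infty$.

Under $(D)$, we take $n$ large enough for $\mathbf H_n$ to be invertible. We write $\bar{\mathbf x}_{ij}=\mathbf H_n^{-1/2}\mathbf x_{ij}$, $\bar Z_{ij}=\mathbf H_n^{-1/2}Z_{ij}$ and $a_i=\max_j\|\bar{\mathbf x}_{ij}\|$, omitting the dependence on $n$. Then

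$$\sum_{i=1}^n a_i^2\le p\sum_{i=1}^n\sum_{j\in\mathcal S_i}\|\bar{\mathbf x}_{ij}\|^2=p^2,\qquad \max_{i\le n}a_i\to0. \tag{5}$$

As a preliminary estimator, we take the maximizer $\tilde\beta_n$ over $\mathcal T$ of the strictly concave function with gradient

$$\mathbf g_n(\beta)=\sum_{i=1}^n\sum_{j\in\mathcal S_i}\mathbf x_{ij}\{y_{ij}-\mu_{ij}(\mathbf x_{ij}^T\beta)\}.$$

**Lemma 2.1** *Under $(F)$ and $(D)$, $\|\mathbf H_n^{1/2}(\tilde\beta_n-\beta)\|_4\le C$ for all $\beta\in\mathcal T$ and $P\in\mathcal P_\beta$.*

**Proof:** We have $(\tilde\beta_n-\beta)^T\mathbf g_n(\tilde\beta_n)\ge0$ and $\mu_{ij}'\ge K_0^{-2}$. Hence

$$K_0^{-2}\|\mathbf H_n^{1/2}(\tilde\beta_n-\beta)\|^2\le(\tilde\beta_n-\beta)^T\mathbf g_n(\beta).$$

The martingale $\mathbf H_n^{-1/2}\mathbf g_n(\beta)$ has increments of $L^4$ norm at most $Ca_i$. It is bounded in $L^4$, by Burkholder's inequality and (5). □

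## 3 The Information Contained in the Margins

If $S$ is the score of a smooth joint model for $\mathbf y_i$, then $E(S|y_{ij})=Z_{ij}$, and so $S\succeq Z_{ij}$. This motivates (2).

Conversely, suppose that $S\succeq Z_j(y_j)$ for $j\le m$. Then $S,y_1,\dots,y_m$ can be defined on one space so that

$$E(S\,|\,y_j)=Z_j(y_j),\qquad j\le m. \tag{6}$$

Indeed, Strassen's theorem [22] gives, for each $j$, a joint law with $E(S|Z_j)=Z_j$. Draw $y_j$ from its conditional law given $Z_j$, and let different indices be conditionally independent given $S$.

**Definition 3.1** *For centred square-integrable random vectors $Z_1,\dots,Z_m$ in $\mathbb R^k$, let*

$$J(Z_1,\dots,Z_m)=\inf\{E\|S\|^2:\ S\succeq Z_j\text{ for all }j\}.$$

*For a $p\times k$ matrix $U$, let $J_n(U,\beta)=\sum_{i\le n}J(U^TZ_{i1},\dots,U^TZ_{im_i})$.*

Lemma 3.7(c) below shows that, for a scalar parameter $c^T\beta$,

$$\rho_n(c^T,\beta)^{-1}=\min\{J_n(u,\beta):\ c^Tu=1\}. \tag{7}$$

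This quantity is explicit, because the convex order on the line is a lattice [17]. For a centred real variable $Z$ with quantile function $F^{-1}$, let $G_Z(q)=\int_{1-q}^1F^{-1}(v)\,dv$.

**Proposition 3.2** *Let $k=1$, and let $G$ be the least concave majorant of $\max_jG_{Z_j}$ on $[0,1]$. If $Q$ is uniform on $(0,1)$, then $G'(Q)$ is the least upper bound of the $Z_j$ in the convex order, and*

$$J(Z_1,\dots,Z_m)=\int_0^1G'(q)^2\,dq.$$

**Proof:** For centred variables, $S\succeq Z$ if and only if $G_S\ge G_Z$ (Theorem 3.A.5 of [21]). Since $G_S$ is concave, $S$ dominates all the $Z_j$ if and only if $G_S\ge G$. As $0\le G\le\sum_jG_{Z_j}$, the function $G$ is continuous and vanishes at $0$ and $1$. It is therefore the curve associated with $G'(Q)$. □

**Example 3.3** (Normal responses) In the linear model with unit variances, $J_n(u,\beta)=\sum_i\max_j(\mathbf x_{ij}^Tu)^2$. Each individual is worth as much as its best visit, in agreement with the selection rule of [8].

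An estimated common correlation can be a poor guide here. Let $p=1$ and $m_i=m\ge2$, and let $(s_{ij})_j$ cycle through $\{\pm1\}^m$ as $i$ increases. Take $x_{i1}=s_{i1}$, $x_{ij}=s_{ij}/\sqrt{m-1}$ for $j\ge2$, and errors $s_{ij}\zeta_i$, with independent standard normal $\zeta_i$. The empirical correlation matrix of the errors converges to the identity. The GEE with this working matrix has variance $(1+\sqrt{m-1})^2/(4n)$, whereas $\rho_n=1/n$.

**Example 3.4** (Binary responses) Fix $i$ and $u$. Let $\pi_j=\mu_{ij}(\mathbf x_{ij}^T\beta)$ and $h_j=\mu_{ij}'(\mathbf x_{ij}^T\beta)\,\mathbf x_{ij}^Tu$. Plot $(\pi_j,h_j)$ if $h_j\ge0$, and $(1-\pi_j,-h_j)$ otherwise. Then $G$ is the upper convex hull of these points together with $(0,0)$ and $(1,0)$. The individual contributes $\sum(\Delta h)^2/\Delta q$, where the sum runs over the edges of the hull.

In contrast with Example 3.3, almost all the information of $m$ independent visits can survive. Take $\pi_j=\varepsilon^j$, and scale the scores to have unit variance. The largest possible correlation between two of them tends to $0$ with $\varepsilon$. Taking $\psi_j=Z_j$ in Lemma 3.6 gives $J\ge m-o(1)$. Thus the marginal Fisher informations do not determine the bound.

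**Example 3.5** (A non-linear optimum) Let $Z_1$ be standard normal, and let $Z_2=\pm1$ be the score of a binary response. The least upper bound is $\mathrm{sign}(Z_1)\max(|Z_1|,\tau)$, where $\tau\approx0.73$ solves $E\max(|Z_1|,\tau)=1$. This gives $J\approx1.19$, with optimal estimating function

$$\tau Z_2+\mathrm{sign}(Z_1)(|Z_1|-\tau)_+ .$$

The best linear combination of $Z_1$ and $Z_2$ guarantees only the information $2/(1+\sqrt{2/\pi})\approx1.11$.

We now relate $J$ to estimating functions. Let $y_1,\dots,y_m$ have given laws. For functions $\psi_j:\mathbb R\to\mathbb R^k$, put

$$|\psi|_*=\sum_{j=1}^m\sup_y\frac{\|\psi_j(y)\|}{(1+|y|)^3},\qquad \Psi=\sum_{j=1}^m\{\psi_j(y_j)-E\psi_j(y_j)\},\qquad V(\psi)=\sup E\|\Psi\|^2,$$

where the last supremum is over all couplings.

**Lemma 3.6** *Suppose that $Ee^{|y_j|/K_0}\le K_0$, and that the vectors $Z_j(y_j)\in\mathbb R^k$ are centred, with $\|Z_j(y)\|\le a(1+|y|)^2$. Then*

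$$J(Z_1,\dots,Z_m)=\sup_{|\psi|_*<\infty}\Big\{2\sum_jE[\psi_j^TZ_j]-V(\psi)\Big\}.$$

*The supremum can be restricted to $|\psi|_*\le Ca$. The infimum defining $J$ is attained by a vector $S$ with $\|S\|_q\le C_qa$ for every $q<\infty$. The constants depend only on $k$, $K_0$ and $q$.*

The proof is in Appendix A.

An array $\psi=(\psi_{ij})_{i\le n,j\le m_i}$ is called **$K$-regular** if $|\psi_i|_*\le Ka_i$ for all $i$. We define

$$B(\psi,\beta)=\sum_{i,j}E_\beta[\psi_{ij}\bar Z_{ij}^T],\qquad V(\psi,\beta)=\sum_iV(\psi_i),$$

the margins being $P_{ij}^\beta$. The derivative of $\sum_{i,j}E_\beta\psi_{ij}$ with respect to $\beta$ is $B(\psi,\beta)\mathbf H_n^{1/2}$. We also set

$$\bar J_n(U,\beta)=J_n(\mathbf H_n^{-1/2}U,\beta),\qquad \bar{\mathfrak I}_n=\mathbf H_n^{-1/2}\mathfrak I_n\mathbf H_n^{-1/2},\qquad \bar L=L\mathbf H_n^{-1/2}.$$

**Lemma 3.7** *Assume $(F)$ and $(D)$. Let $U$ be $p\times k$ and $L$ be $k\times p$, with $k\le p$. There are constants $c_0,C_1>0$ such that:*

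*(a) If $K\ge C_1\|U\|$, then $\bar J_n(U,\beta)$ is the supremum of $2\,\mathrm{tr}[B(\psi,\beta)U]-V(\psi,\beta)$ over $K$-regular arrays.*

*(b) $\bar J_n(\cdot,\beta)^{1/2}$ is a norm, with $c_0\|U\|^2\le\bar J_n(U,\beta)\le C\|U\|^2$. Every $\mathcal I\in\bar{\mathfrak I}_n(\beta)$ satisfies $\mathcal I\ge c_0\mathbf I$.*

*(c) $\rho_n(L,\beta)=\max_U\{2\,\mathrm{tr}(\bar LU)-\bar J_n(U,\beta)\}$. Every maximizer satisfies $\|U\|\le2\|\bar L\|/c_0$, and $\|\bar L\|^2/C\le\rho_n(L,\beta)\le\|\bar L\|^2/c_0$.*

*(d) Let $\psi$ be $K$-regular, let $\beta,b\in\mathcal T$, and put $\delta=\|\beta-b\|$. Then $\|B(\psi,\beta)\|\le CK$, and*

$$\|B(\psi,\beta)-B(\psi,b)\|\le CK\delta,\qquad |V(\psi,\beta)-V(\psi,b)|\le CK^2\delta^{1/4},$$

$$|\bar J_n(U,\beta)-\bar J_n(U,b)|\le C\|U\|^2\delta^{1/4},\qquad |\rho_n(L,\beta)-\rho_n(L,b)|\le C\|\bar L\|^2\delta^{1/4}.$$

**Proof:** (a) Apply Lemma 3.6 to the vectors $U^T\bar Z_{ij}$, with $a=C\|U\|a_i$, and sum over $i$.

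(b) By Lemma 3.6, $\bar J_n$ is convex. It is also even and homogeneous of degree two, so its square root is a seminorm. The upper bound follows from Lemma 3.6 and (5). For the lower bounds, note that $S\succeq Z$ implies $\mathrm{Cov}(S)\ge\mathrm{Cov}(Z)$, and that $\mathrm{Cov}(\bar Z_{ij})\ge K_0^{-3}\bar{\mathbf x}_{ij}\bar{\mathbf x}_{ij}^T$. Averaging over $j\in\mathcal S_i$ gives $c_0=1/(pK_0^3)$.

(c) First let $k=p$. For each $\mathcal I\in\bar{\mathfrak I}_n(\beta)$,

$$\mathrm{tr}(\bar L\mathcal I^{-1}\bar L^T)=\sup_{U\text{ invertible}}\{2\,\mathrm{tr}(\bar LU)-\mathrm{tr}(U^T\mathcal IU)\}.$$

Invertible linear maps preserve the convex order in both directions. Hence $\inf_{\mathcal I}\mathrm{tr}(U^T\mathcal IU)=\bar J_n(U,\beta)$ for invertible $U$. Exchange the two suprema and use the continuity of $\bar J_n$. If $k<p$, add zero rows to $L$; the additional columns of $U$ are then best taken to be zero. The remaining claims follow from (b).

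(d) We have $B(\psi,\beta)=\sum_{i,j}(\int\psi_{ij}\,\partial_\theta f_{ij}\,d\nu_{ij})\,\bar{\mathbf x}_{ij}^T$, so the bounds on $B$ follow from (4) and (5).

Given any coupling $(y_j)_j$ of the laws $P_{ij}^\beta$, attach to each $y_j$ a variable $y_j'\sim P_{ij}^b$ with $P(y_j\ne y_j')\le C\delta$. By Hölder's inequality,

$$\sum_j\|\psi_{ij}(y_j)-\psi_{ij}(y_j')\|_2\le CKa_i\delta^{1/4}.$$

Since $V(\psi_i)^{1/2}\le CKa_i$, this gives the bound on $V$. The last two bounds follow from (a) and (c). □

The vectors $S_i$ in (2) need not satisfy any Lindeberg condition. The next lemma replaces them by vectors which do.

**Lemma 3.8** *Assume $(F)$ and $(D)$. For every $\varepsilon>0$ there is a constant $K$ with the following property. Suppose that a symmetric matrix $\mathcal I$ satisfies*

$$\mathrm{tr}(U^T\mathcal IU)\ge\bar J_n(U,\beta)-\varepsilon\quad\text{for all }p\times p\text{ matrices with }\|U\|=1. \tag{8}$$

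*Then there are vectors $S_i$, with $S_i\succeq\bar Z_{ij}$ for all $j$ and $\|S_i\|_{18}\le Ka_i$, such that $\sum_i\mathrm{Cov}(S_i)\le\mathcal I+3\varepsilon\mathbf I$.*

**Proof:** Let $\mathfrak K$ be the set of sums $\sum_i\mathrm{Cov}(S_i)$ with $S_i\succeq\bar Z_{ij}$ and $\|S_i\|_{18}\le Ka_i$. It is convex, since the laws of the $S_i$ can be mixed.

Let $M\ge0$ have trace one, and put $U=M^{1/2}+\delta\mathbf I$ with $0<\delta\le1$. Let $S_i'$ be the minimizer given by Lemma 3.6 for $(U\bar Z_{ij})_j$, and put $S_i=U^{-1}S_i'$. These vectors define an element $\mathcal I'\in\mathfrak K$, if $K=C/\delta$. Since $U^2\ge M$,

$$\mathrm{tr}(M\mathcal I')\le\bar J_n(U,\beta)\le\bar J_n(M^{1/2},\beta)+C\delta\le\mathrm{tr}(M\mathcal I)+2\varepsilon,$$

provided that $C\delta\le\varepsilon$. The minimax theorem gives $\inf_{\mathcal I'\in\mathfrak K}\lambda_{\max}(\mathcal I'-\mathcal I)\le2\varepsilon$. □

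Every element of $\bar{\mathfrak I}_n(\beta)$ satisfies (8).

## 4 Optimal Estimating Equation

Let $L_n$ be non-zero $k\times p$ matrices, with $k\le p$ fixed. For an interior point $\beta_0$ of $\mathcal T$ and any sequence $\lambda_n\to\infty$, let

$$\mathcal N_n=\{\beta\in\mathcal T:\ \|\mathbf H_n^{1/2}(\beta-\beta_0)\|\le\lambda_n\}.$$

We can now state our main result.

**Theorem 4.1** *Under $(F)$ and $(D)$,*

$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\beta\in\mathcal T}\ \sup_{P\in\mathcal P_\beta}\frac{E_P\|T_n-L_n\beta\|^2}{\rho_n(L_n,\beta)}=1,$$

*where the infimum is over all estimators based on $\mathbf y_1,\dots,\mathbf y_n$. The limit is unchanged if $\mathcal P_\beta$ is replaced by $\mathcal P_\beta^{\rm ind}$, or $\mathcal T$ by $\mathcal N_n$, or both.*

We prove the two halves separately, each in a stronger form. For a loss $\ell$ and $\xi\sim N(0,\mathbf I)$, let

$$r_n(\ell,\beta)=\sup_{\mathcal I\in\mathfrak I_n(\beta)}E\ell(L_n\mathcal I^{-1/2}\xi).$$

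**Theorem 4.2** *Assume $(F)$ and $(D)$, and let $\bar L_n$ be bounded. For every loss $\ell$ and all estimators $T_n$,*

$$\liminf_{n\to\infty}\Big\{\sup_{\beta\in\mathcal N_n}\sup_{P\in\mathcal P_\beta^{\rm ind}}E_P\,\ell(T_n-L_n\beta)-r_n(\ell,\beta_0)\Big\}\ge0.$$

We need the following construction, which is proved in Appendix B. Scores are evaluated at $\beta_0$, and $\beta_t=\beta_0+\mathbf H_n^{-1/2}t$.

**Lemma 4.3** *Let $0<\varepsilon<1/2$. Suppose that $S_i\succeq\bar Z_{ij}$ for all $j$, that $\|S_i\|_{18}\le Ka_i$, and that $a_i$ is small enough. Then there is a probability measure $Q_i$ carrying a random vector $\mathbf y_i^*\in\mathbb R^{m_i}$, a centred vector $S_i^*$ and a centred matrix $W_i$, with the following properties.*

*(a) $\mathrm{Cov}(S_i^*)=\mathrm{Cov}(S_i)/(1-\varepsilon)$, $\ \|S_i^*\|_{18}\le Ca_i$ and $\|W_i\|_{18}\le Ca_i^2$.*

*(b) For $t\in\mathbb R^p$, put $X_{it}=t^TS_i^*+t^TW_it$, and define a probability measure by $dQ_{it}=z_{it}^{-1}(1+\tanh X_{it})\,dQ_i$. Then $|z_{it}-1|\le Ca_i^3$. If $\beta_t\in\mathcal T$ and $a_i\le1/C$, some coupling of $(P_{ij}^{\beta_t})_j$ is within total variation distance $Ca_i^{5/2}$ of the law of $\mathbf y_i^*$ under $Q_{it}$.*

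*The constants may depend on $K$ and $\varepsilon$, and in (b) also on $t$.*

**Proof of Theorem 4.2:** Choose $\mathcal I_n\in\bar{\mathfrak I}_n(\beta_0)$ which attains $r_n(\ell,\beta_0)$ up to $1/n$. Pass to a subsequence realizing the lower limit, along which $\bar L_n\to\bar L$ and $\mathcal I_n^{-1}\to\Sigma$. Then $r_n(\ell,\beta_0)\to E\ell(\bar L\Sigma^{1/2}\xi)$, and the maximal risk converges to some number $r$.

Fix $\varepsilon$. Apply Lemma 3.8 to $\mathcal I_n$, and then Lemma 4.3 to each individual. Along a further subsequence, $\sum_i\mathrm{Cov}(S_i^*)\to\mathcal I^*\ge c_0\mathbf I$. Since $\mathcal I_n\ge c_0\mathbf I$,

$$(\mathcal I^*)^{-1}\ge\frac{1-\varepsilon}{1+3\varepsilon/c_0}\,\Sigma. \tag{9}$$

Let $Q_t^n=\bigotimes_{i\le n}Q_{it}$. We have $|\log(1+\tanh x)-x+x^2/2|\le x^4/12$. By (5), the sums $\sum_iW_i$, $\sum_iX_{it}^4$ and $\sum_i\log z_{it}$ tend to $0$ in $Q_0^n$-probability, and $\sum_iX_{it}^2\to t^T\mathcal I^*t$. Hence

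$$\log\frac{dQ_t^n}{dQ_0^n}=t^T\sum_iS_i^*-\frac12t^T\mathcal I^*t+o_P(1),$$

and $\sum_iS_i^*$ converges in law to $N(0,\mathcal I^*)$ by Lyapunov's theorem.

For such locally asymptotically normal experiments, the Hájek–Le Cam theorem (Theorem 3.11.5 of [23]) states that any statistics $T_n'$ satisfy

$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{t\in F}E_{Q_t^n}\ell(T_n'-\bar L_nt)\ge E\ell\big(\bar L(\mathcal I^*)^{-1/2}\xi\big).$$

Take $T_n'=T_n(\mathbf y_1^*,\dots,\mathbf y_n^*)-L_n\beta_0$. For fixed $t$ and large $n$, we have $\beta_t\in\mathcal N_n$. By Lemma 4.3(b), the law of $(\mathbf y_i^*)_{i\le n}$ under $Q_t^n$ is within $C\sum_ia_i^{5/2}\to0$ of the law of the data under some $P\in\mathcal P_{\beta_t}^{\rm ind}$. As $\ell$ is bounded, $r\ge E\ell(\bar L(\mathcal I^*)^{-1/2}\xi)$. Use (9) and Anderson's inequality, and let $\varepsilon\to0$. □

We turn to the estimator. Rescale $L_n$ so that $\|\bar L_n\|=1$, and write $\rho_n(\beta)=\rho_n(L_n,\beta)$.

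**Lemma 4.4** *There is a constant $K$ such that, for all large $n$ and all $b\in\mathcal T$, some $K$-regular array $\psi^b$ satisfies*

$$\|B(\psi^b,b)-\bar L_n\|\le1/n,\qquad V(\psi^b,b)\le\rho_n(b)+1/n.$$

**Proof:** Let $R=2/c_0+1$ and $K=C_1R$. The function

$$F(\psi,U)=V(\psi,b)+2\,\mathrm{tr}\{[\bar L_n-B(\psi,b)]U\}$$

is convex in $\psi$ and affine in $U$. Apply the minimax theorem over $K$-regular arrays and the ball $\|U\|\le R$. By Lemma 3.7(a) and (c),

$$\inf_\psi\{V(\psi,b)+2R\|\bar L_n-B(\psi,b)\|\}=\rho_n(b).$$

If $U^*$ is a maximizer in Lemma 3.7(c), then every $K$-regular array satisfies

$$V(\psi,b)+2(R-1)\|\bar L_n-B(\psi,b)\|\ge F(\psi,U^*)\ge\rho_n(b).$$

Hence any array within $1/n$ of the infimum has both properties. □

Choose $n_0=n_0(n)\to\infty$ so slowly that $\sum_{i\le n_0}a_i^2\to0$. Let $b$ be $\tilde\beta_{n_0}$, rounded to a finite $1/n$-net of $\mathcal T$. By Lemma 2.1, $\|b-\beta\|_4\to0$, uniformly over the model.

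Let $\psi$ be the array $\psi^b$ with its first $n_0$ rows replaced by zero. This changes $B$ by $o(1)$ and does not increase $V$. Define

$$\mathbf q_n(\beta)=\sum_{i=n_0+1}^nd_i(\beta),\qquad d_i(\beta)=\sum_{j=1}^{m_i}\Big\{\psi_{ij}(y_{ij})-\int\psi_{ij}\,dP_{ij}^\beta\Big\}. \tag{10}$$

As in [3], the functions applied to an individual depend only on earlier individuals. Therefore the $d_i(\beta)$ are martingale differences under every $P\in\mathcal P_\beta$. For binary responses, (10) has the form (1). We use the one-step estimator

$$T_n=L_n\tilde\beta_n+\mathbf q_n(\tilde\beta_n).$$

**Theorem 4.5** *Assume $(F)$ and $(D)$. The following statements hold uniformly in $\beta\in\mathcal T$ and $P\in\mathcal P_\beta$.*

*(a) $E_P\|T_n-L_n\beta\|^2\le(1+o(1))\,\rho_n(\beta)$.*

*(b) Let $k=1$, let $\zeta$ be an independent standard normal variable, and put*

$$T_n^*=T_n+\Big\{\rho_n(b)-\sum_id_i(\tilde\beta_n)^2\Big\}_+^{1/2}\zeta.$$

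*Then $(T_n^*-L_n\beta)/\rho_n(\beta)^{1/2}$ converges in law to $N(0,1)$.*

**Proof:** (a) Let $\tilde t=\mathbf H_n^{1/2}(\tilde\beta_n-\beta)$. Integrating the derivative of $\mathbf q_n$ along the segment from $\beta$ to $\tilde\beta_n$, and using Lemma 3.7(d), we obtain

$$\|\mathbf q_n(\tilde\beta_n)-\mathbf q_n(\beta)+B(\psi,b)\tilde t\|\le C(\|b-\beta\|+\|\tilde\beta_n-\beta\|)\,\|\tilde t\|. \tag{11}$$

The right-hand side tends to $0$ in $L^2$, by Lemma 2.1. Since $B(\psi,b)=\bar L_n+o(1)$, we get $T_n-L_n\beta=\mathbf q_n(\beta)+o_{L^2}(1)$.

The conditional law of $\mathbf y_i$ given $\mathcal F_{i-1}$ is a coupling of the laws $P_{ij}^\beta$. Therefore, almost surely,

$$v_n:=\sum_iE(\|d_i(\beta)\|^2\,|\,\mathcal F_{i-1})\le V(\psi,\beta)\le\rho_n(\beta)+n^{-1}+C\|b-\beta\|^{1/4}. \tag{12}$$

Take expectations, and recall that $\rho_n(\beta)\ge1/C$.

(b) We have $\|d_i(\beta)\|_4\le Ca_i$ and $|d_i(\tilde\beta_n)-d_i(\beta)|\le Ca_i\|\tilde\beta_n-\beta\|$. By (5), it follows that $\sum_id_i(\tilde\beta_n)^2-v_n\to0$ in probability.

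We now use the standard device of completing a martingale with normal increments. Write $\zeta=n^{-1/2}\sum_{l\le n}\zeta_l$, with independent standard normal $\zeta_l$, and append the resulting $n$ terms to (10). By (12), the total conditional variance is

$$v_n+\{\rho_n(\beta)-v_n\}_++o_P(1)=\rho_n(\beta)+o_P(1).$$

The sum of the fourth moments of the increments tends to $0$. The martingale central limit theorem (Corollary 3.1 of [13], with a constant limiting variance) therefore applies along every sequence of laws in the model. □

**Proof of Theorem 4.1:** The upper bound is Theorem 4.5(a). For the lower bound, decrease $\lambda_n$ so that $\mathcal N_n$ shrinks to $\beta_0$. Then $\rho_n(\beta)/\rho_n(\beta_0)\to1$ uniformly on $\mathcal N_n$, by Lemma 3.7. Apply Theorem 4.2 with $\ell(z)=\min(\|z\|^2,M)$. The covariance matrices involved are bounded, so $r_n(\ell,\beta_0)\ge\rho_n(\beta_0)-C/M$. Let $M\to\infty$. □

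**Remark 4.6** For $k=1$, we have $r_n(\ell,\beta)=E\ell(N(0,\rho_n(\beta)))$. Thus $T_n^*$ attains the bound of Theorem 4.2 for every loss. Moreover, the interval $T_n^*\pm z_{\alpha/2}\rho_n(b)^{1/2}$ has asymptotic coverage $1-\alpha$, uniformly over the model. The conditional correlations are not required to stabilize.

## 5 The Effect of Dependence among Individuals

The estimator of Section 4 depends on $L_n$. For independent individuals, finitely many functions (10) can be combined by the method of [14] and [20] into one estimator which serves all targets.

**Theorem 5.1** *Assume $(F)$ and $(D)$. There are estimators $\hat\beta_n$ such that, for every sequence $L_n$ with $\bar L_n$ bounded and every loss $\ell$,*

$$\limsup_{n\to\infty}\ \sup_{\beta\in\mathcal T}\ \sup_{P\in\mathcal P_\beta^{\rm ind}}\big\{E_P\,\ell(L_n(\hat\beta_n-\beta))-r_n(\ell,\beta)\big\}\le0.$$

This matches Theorem 4.2. Indeed, by Lemmas 3.7(d) and 3.8, $r_n(\ell,\beta_n)-r_n(\ell,\beta_0)\to0$ whenever $\beta_n\to\beta_0$.

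**Proof:** Fix a small $\varepsilon>0$, and an $\varepsilon$-net $U_1,\dots,U_D$ of the unit sphere of $p\times p$ matrices. Let $n_0$ and $b$ be as above. By Lemma 3.7(a), there are $C_1$-regular arrays $\psi^l$ with

$$2\,\mathrm{tr}[B(\psi^l,b)U_l]-V(\psi^l,b)\ge\bar J_n(U_l,b)-\varepsilon.$$

Replace their first $n_0$ rows by zero, stack them into one array $\psi$, and define $\mathbf q_n$ by (10). Put $B=B(\psi,b)$ and

$$\Omega=\varepsilon\mathbf I+\mathrm{Cov}(\mathbf q_n(\beta)|\mathcal F_{n_0}),\qquad \hat\Omega=\varepsilon\mathbf I+\sum_id_i(\tilde\beta_n)d_i(\tilde\beta_n)^T,\qquad \mathcal I=B^T\Omega^{-1}B.$$

Define

$$\hat\beta_n=\tilde\beta_n+\mathbf H_n^{-1/2}(B^T\hat\Omega^{-1}B)^{-1}B^T\hat\Omega^{-1}\mathbf q_n(\tilde\beta_n),$$

with $\hat\beta_n=\tilde\beta_n$ if the inverse does not exist.

For every $Dp\times p$ matrix $A$,

$$\mathrm{tr}(U^T\mathcal IU)\ge2\,\mathrm{tr}(A^TBU)-\mathrm{tr}(A^T\Omega A).$$

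Given $\|U\|=1$, let $A$ select a block $l$ with $\|U-U_l\|\le\varepsilon$. Then $\mathrm{tr}(A^T\Omega A)\le V(\psi^l,\beta)+p\varepsilon$. We work on the event $\|b-\beta\|\le\varepsilon^4$, whose probability tends to one. For large $n$, Lemma 3.7 gives $\mathrm{tr}(U^T\mathcal IU)\ge\bar J_n(U,\beta)-C\varepsilon$, where $C$ does not depend on $\varepsilon$. By Lemma 3.8,

$$\mathcal I\ge(1-C\varepsilon)\,\mathcal I'\quad\text{for some }\mathcal I'\in\bar{\mathfrak I}_n(\beta). \tag{13}$$

Given $\mathcal F_{n_0}$, the terms $d_i(\beta)$ are independent. As in the proof of Theorem 4.5(b), it follows that $\hat\Omega-\Omega\to0$ in probability. By (11) and (13),

$$\mathbf H_n^{1/2}(\hat\beta_n-\beta)=\mathcal I^{-1}B^T\Omega^{-1}\mathbf q_n(\beta)+o_P(1).$$

The leading term has conditional covariance at most $\mathcal I^{-1}$, and it satisfies Lyapunov's condition. Hence the law of $\mathbf H_n^{1/2}(\hat\beta_n-\beta)$ is within $C\varepsilon+o(1)$, in the bounded Lipschitz metric, of a mixture of laws $N(0,\Sigma)$ with $\Sigma\le(\mathcal I')^{-1}$ and $\mathcal I'\in\bar{\mathfrak I}_n(\beta)$. All the estimates are uniform in $\beta$ and $P$. Let $\varepsilon=\varepsilon_n\to0$ slowly enough, and apply Anderson's inequality. □

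**Remark 5.2** Further regular arrays may be added to the stack. For any $Dp\times p$ matrix $A$ of full rank, we have $\mathcal I\ge B^TA(A^T\Omega A)^{-1}A^TB$. For balanced data, every GEE with a fixed working correlation matrix is a linear combination of the same $m^2$ arrays. Adding these arrays makes $\hat\beta_n$ asymptotically at least as precise as each such GEE. In particular, it matches the optimal equation of [3] when independent individuals share a non-singular correlation matrix.

The conclusion of Theorem 5.1 fails in the conditional model, whatever the estimator.

**Theorem 5.3** *Let $p\ge2$ and $\gamma<2^{p-1}$. There are a normal linear model satisfying $(F)$ and $(D)$ with $m_i\le p$, a loss $\ell$, and matrices $L_n$ with $\bar L_n$ bounded, such that, along a subsequence,*

$$\liminf\ \inf_{T_n}\sup_{\beta,\,P\in\mathcal P_\beta}E_P\ell(T_n-L_n\beta)\ >\ \gamma\,\limsup\ \inf_{T_n}\sup_{\beta,\,P\in\mathcal P_\beta^{\rm ind}}E_P\ell(T_n-L_n\beta).$$

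**Proof:** Each response measures one coordinate of $\beta$, with a standard normal error. The design is built in rounds. In round $l$, put $N=l!$. Add individuals with a single visit until every coordinate has been measured $N$ times in total. Then add $N$ individuals who measure all $p$ coordinates. Let $n$ be the end of this round, so that $\mathbf H_n=2N\mathbf I$. Take $L_n=\sqrt N\,\mathbf I$ and

$$\ell(z)=\min\Big\{1,\ r^2\Big(\sum_j|z_j|-r\Big)_+\Big\}.$$

Write $v=p^2/(p+1)$ and $\alpha(r)=P(|N(0,v)|>r)$. We first let $l\to\infty$, and then take $r$ large.

*Independent individuals.* Let $e_1,\dots,e_p$ be the coordinate vectors. Every $\mathcal I\in\mathfrak I_n(\beta)$ satisfies $\mathcal I\ge N(1-2/l)(\mathbf I+\Gamma)$, where $\Gamma\ge e_je_j^T$ for all $j$. Thus $R=\Gamma^{-1}$ has diagonal entries at most one, and $(\mathbf I+\Gamma)^{-1}=R(\mathbf I+R)^{-1}$.

For every $R\ge0$ with such a diagonal and every $s\in\{\pm1\}^p$, we have $s^TR(\mathbf I+R)^{-1}s\le v$, because $\lambda_{\max}(R)\le p$. Equality forces $R=ss^T$. By compactness, there is $v'<v$ such that, for each $R$, this quantity exceeds $v'$ for at most one pair $\pm s$. Since $\sum_j|z_j|=\max_ss^Tz$, Theorem 5.1 bounds the limiting minimax risk by

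$$\alpha(r)+2^{p-1}P(|N(0,v')|>r)=(1+o(1))\,\alpha(r),\qquad r\to\infty.$$

*Dependent individuals.* Let all the errors before the last $N$ individuals be independent. Let $\xi\sim N(0,\mathbf I)$ be the vector of their sums by coordinate, divided by $\sqrt N$. Let $P_\beta^s$ be the law under which the last $N$ individuals have errors $s\zeta_i$, with independent standard normal $\zeta_i$. Define $P_\beta$ in the same way, but with $s=\mathrm{sign}(\xi)$. Then $P_\beta\in\mathcal P_\beta$, and $P_\beta$ agrees with $P_\beta^s$ on the event $\{\mathrm{sign}(\xi)=\pm s\}$. These $2^{p-1}$ events are disjoint.

Fix $s$ and work under $P_\beta^s$. Put

$$\theta=\sqrt N\beta,\qquad \zeta=N^{-1/2}\sum_i\zeta_i,\qquad \eta=\frac{s^T\xi+\zeta}{p+1}\sim N\Big(0,\frac1{p+1}\Big).$$

Both $\theta+\xi$ and $\theta+s\zeta$ are observed, so $\hat\theta=\theta+s\eta$ is a statistic. The residuals from this fit have a law free of $\theta$. They are uncorrelated with $\eta$, and hence independent of it. In particular, this holds for $h=\max_j|\xi_j-s_j\eta|$. On the event $|\eta|>h$, we have $\mathrm{sign}(\xi)=\pm s$.

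Let $r'=r+r^{-2}$ and $w=s^T(\hat\theta-T_n)/p$. The loss equals one when $p|\eta-w|>r'$. For fixed numbers $w$ and $h$,

$$P(p|\eta-w|>r',\ |\eta|>h)\ge\min\{\alpha(r'),\ P(\eta>h)\}. \tag{14}$$

To see this, consider the interval with centre $w$ and radius $r'/p$. If it contains $[-h,h]$, the first term is a lower bound. Otherwise, the event contains $\{\eta>h\}$ or $\{\eta<-h\}$.

Give $\theta$ the uniform prior on $\sqrt N\,\mathcal T$. A translation by $s\eta$ changes this prior by $o(1)$ in total variation. Hence, up to $o(1)$ in total variation, $\eta$ is independent of the data, which consist of $\hat\theta$ and the residuals. Using (14) and summing over the pairs $\pm s$, we find that the limiting Bayes risk is at least

$$2^{p-1}E\min\{\alpha(r'),\ P(\eta>h\,|\,h)\}.$$

The law of $h$ does not depend on $s$, $N$ or $r$. By dominated convergence, this bound equals $(2^{p-1}+o(1))\,\alpha(r')$ as $r\to\infty$. Finally, $\alpha(r')/\alpha(r)\to1$. □

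## 6 Strong Consistency

Sufficient conditions for consistency with large clusters are given in [24] and [10]. In our model, condition $(D)$ is exact.

**Theorem 6.1** *Under $(F)$, the following statements are equivalent:*

*(i) condition $(D)$ holds;*

*(ii) some sequence of estimators converges to $\beta$ almost surely, for all $\beta\in\mathcal T$ and $P\in\mathcal P_\beta$;*

*(iii) some sequence of estimators converges to $\beta$ in probability, for all $\beta\in\mathcal T$ and $P\in\mathcal P_\beta^{\rm ind}$.*

**Proof:** Assume (i), and choose increasing integers $n_l$ with $\lambda_{\min}(\mathbf H_{n_l})\ge l^2$. By Lemma 2.1, $\sum_lE\|\tilde\beta_{n_l}-\beta\|^2<\infty$. Using $\tilde\beta_{n_l}$ for $n_l\le n<n_{l+1}$ gives (ii). Clearly (ii) implies (iii).

Suppose now that $(D)$ fails for some $u$, which we may scale down. Take an interior point $\beta_0$ with $\beta_1=\beta_0+u\in\mathcal T$. Fix $i$, let $P_j=(P_{ij}^{\beta_0}+P_{ij}^{\beta_1})/2$, and define $Z_j$ by $dP_{ij}^{\beta_1}=(1+Z_j)\,dP_j$. Then $Z_j$ is centred under $P_j$, and it is the hyperbolic tangent of half the log-likelihood ratio. By (4),

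$$|Z_j|\le\min\{1,\ C|\mathbf x_{ij}^Tu|(1+|y|)\}.$$

Let $S_i$ be the least upper bound given by Proposition 3.2. A fair random sign dominates every $Z_j$, so $|S_i|\le1$. By Lemma 3.6, $ES_i^2\le C\max_j(\mathbf x_{ij}^Tu)^2$.

Let $Q_i$ be a joint law satisfying (6). The measures $(1-S_i)\,dQ_i$ and $(1+S_i)\,dQ_i$ have margins $P_{ij}^{\beta_0}$ and $P_{ij}^{\beta_1}$, respectively. Their Hellinger affinity is $E(1-S_i^2)^{1/2}\ge1-ES_i^2$. For small $u$, the two product laws therefore have affinity at least $1/2$, for every $n$. No estimator can be consistent under both, so (iii) fails. □

## A Proof of Lemma 3.6

We may assume that $a>0$. Write $\Lambda(\psi)=2\sum_jE[\psi_j^TZ_j]-V(\psi)$. If $S\succeq Z_j$ for all $j$, then under a joint law satisfying (6),

$$\Lambda(\psi)\le2E[\Psi^TS]-E\|\Psi\|^2=E\|S\|^2-E\|S-\Psi\|^2. \tag{15}$$

Hence $\sup\Lambda\le J$. Also $J<\infty$, since an independent sum of the $Z_j$ dominates each of them.

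*Step 1: duality.* For $m=2$, the duality in this step and the use of gradients in Step 3 are due to [5]. Let

$$J^*=\sup\Big\{\sum_jEf_j(Z_j):\ f_j\text{ Lipschitz and convex},\ \sum_jf_j(s)\le\|s\|^2\text{ for all }s\Big\}.$$

Clearly $0\le J^*\le J$. For a law $\nu$ with finite second moment and any tuple $f$ of Lipschitz convex functions, put

$$\Phi(\nu,f)=\int\Big(\|s\|^2-\sum_jf_j(s)\Big)\nu(ds)+\sum_jEf_j(Z_j).$$

Adding a constant to $f_1$ does not change $\Phi$, so we may arrange that the integrand has minimum zero. This shows that $\inf_\nu\Phi(\nu,f)\le J^*$ for every $f$.

For $\varepsilon>0$, the sets $\{\nu:\Phi(\nu,f)\le J^*+\varepsilon\}$ are weakly compact, because the integrand is continuous and grows quadratically. Any finite number of them intersect. Otherwise, as $\Phi$ is affine in each argument, a separating hyperplane would give a convex combination $f$ with $\inf_\nu\Phi(\nu,f)>J^*$.

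Hence there is a law $\nu$ with $\Phi(\nu,f)\le J^*$ for all $f$. Replacing $f$ by $tf$ and letting $t\to\infty$ shows that $\nu$ dominates every $Z_j$. Taking $f=0$ gives $\int\|s\|^2d\nu\le J^*$. Thus $J=J^*$, and the infimum is attained.

*Step 2: a bound which does not depend on $m$.* Let $f$ be admissible in the definition of $J^*$, with $\sum_jEf_j(Z_j)\ge0$. Choose subgradients $u_j$ of $f_j$ at $0$, and put

$$h_j(s)=f_j(s)-f_j(0)-u_j^Ts\ge0,\qquad \alpha=-\sum_jf_j(0)\ge0.$$

Let $\gamma_j(z)$ be the subgradient of $h_j$ at $z$ with least norm. If $\|z\|\le R$, move a distance $R$ from $z$ in the direction of $\gamma_j(z)$. The new point lies in the cube $[-2R,2R]^k$. By convexity and non-negativity of $h_j$,

$$R\|\gamma_j(z)\|\le\sum_{w\in\{\pm2R\}^k}h_j(w).$$

Sum over $j$. The linear terms cancel between opposite vertices, so the right-hand sides add up to at most $2^k(4kR^2+\alpha)$. With $R=4^la+\sqrt\alpha$, we get

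$$\sum_j\sup_{\|z\|\le4^la}\|\gamma_j(z)\|\le C(4^la+\sqrt\alpha),\qquad l\ge1.$$

If $2^{l-1}\le1+|y|<2^l$, then $\|Z_j(y)\|\le4^la$. Divide the last display by $8^{l-1}$ and sum over $l$. This gives $|(\gamma_j\circ Z_j)_j|_*\le C(a+\sqrt\alpha)$. Since $h_j(z)\le\gamma_j(z)^Tz$,

$$\alpha\le\sum_jEh_j(Z_j)\le Ca(a+\sqrt\alpha).$$

Hence $\sqrt\alpha\le Ca$. The functions $\psi_j=\frac12\{\gamma_j(Z_j)-E\gamma_j(Z_j)\}$ therefore satisfy $|\psi|_*\le Ca$.

*Step 3: the estimating function.* There are constant vectors $c_j$ such that $2\psi_j+c_j$ is a subgradient of $f_j$ at $Z_j$. Under any coupling,

$$\|\Psi\|^2\ge\sum_jf_j(\Psi)\ge\sum_j\big\{f_j(Z_j)+(2\psi_j+c_j)^T(\Psi-Z_j)\big\}.$$

Take expectations. Since $\Psi$ and the $Z_j$ are centred, we obtain

$$2\sum_jE[\psi_j^TZ_j]-E\|\Psi\|^2\ge\sum_jEf_j(Z_j).$$

Thus $\Lambda(\psi)\ge\sum_jEf_j(Z_j)$. By Step 1, the supremum of $\Lambda$ over $|\psi|_*\le Ca$ equals $J$.

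Finally, let $S$ be a minimizer. By (15), it is an $L^2$ limit of sums $\Psi$ with $|\psi|_*\le Ca$. These sums satisfy $\|\Psi\|_q\le C_qa$, by Minkowski's inequality. Fatou's lemma gives the same bound for $S$. □

## B Proof of Lemma 4.3

We omit the index $i$. If $a=0$, the margins do not depend on $t$, and we take independent responses, $S^*=0$ and $W=0$. Suppose that $a>0$.

Let $P_j=P_j^{\beta_0}$ and $p_{jt}=dP_j^{\beta_t}/dP_j$. Define, at $\theta=\mathbf x_j^T\beta_0$,

$$W^{(j)}(y)=\frac{\partial_\theta^2f_j(y;\theta)}{2f_j(y;\theta)}\ \bar{\mathbf x}_j\bar{\mathbf x}_j^T.$$

This matrix is centred, and its norm is at most $Ca^2(1+|y|)^2$. By Taylor's formula and (4), for small $a$ and $|y|\le a^{-1/6}$,

$$|p_{jt}-1-t^T\bar Z_j-t^TW^{(j)}t|\le Ca^{5/2},\qquad p_{jt}\ge1/2. \tag{16}$$

*Step 1: matching two derivatives.* Lemma 3.6, in dimension $p^2$, gives a random matrix $W^0$ with $W^0\succeq W^{(j)}$ for all $j$ and $\|W^0\|_{18}\le Ca^2$. Define $Q$ as follows.

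With probability $1-\varepsilon$, draw $(S,\mathbf y)$ as in (6), and put $S^*=S/(1-\varepsilon)$ and $W=0$. With probability $\varepsilon$, draw $(W^0,\mathbf y)$ as in (6), and put $S^*=0$ and $W=W^0/\varepsilon$.

Part (a) is immediate. Each $y_j$ has law $P_j$ in both cases, and hence

$$E(X_t\,|\,y_j)=t^T\bar Z_j+t^TW^{(j)}t.$$

Let $\Xi=\|S^*\|/a+\|W\|/a^2$. Then $\|\Xi\|_{18}\le C$ and $|X_t|\le Ca\Xi$. Since $|\tanh x-x|\le|x|^3/3$, we have $|z_t-1|\le Ca^3$.

Under $Q_t$, the density of $y_j$ with respect to $P_j$ is $q_{jt}=E(1+\tanh X_t\,|\,y_j)/z_t$. For small $a$, it satisfies $q_{jt}\le3$ and

$$|q_{jt}-1-t^T\bar Z_j-t^TW^{(j)}t|\le Ca^3\{1+E(\Xi^3|y_j)\}. \tag{17}$$

*Step 2: removing rare values.* Consider the sets

$$A_j=\{y:\ |y|\le a^{-1/6},\ E(\Xi^3\,|\,y_j=y)\le a^{-1/2}\},$$

which do not depend on $t$. By the inequalities of Markov and Jensen,

$$P_j(A_j^c)\le a^3E|y_j|^{18}+a^3E\,\Xi^{18}\le Ca^3.$$

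Let $y_j^*=y_j$ if $y_j\in A_j$. Otherwise, let $y_j^*$ be an independent draw from $P_j(\cdot\,|A_j)$. Under $Q_t$, the density $q_{jt}^*$ of $y_j^*$ vanishes outside $A_j$, and is at most $q_{jt}+Ca^3$ on $A_j$. By (16) and (17), there is a number $\delta=Ca^{5/2}<1$, the same for all $j$, such that

$$(1-\delta)\,q_{jt}^*\le p_{jt}\qquad P_j\text{-almost everywhere}.$$

*Step 3: restoring the margins.* Let $R_{jt}$ be the probability measure with density $\{p_{jt}-(1-\delta)q_{jt}^*\}/\delta$ with respect to $P_j$. The law

$$(1-\delta)\,Q_t(\mathbf y^*\in\cdot\,)+\delta\bigotimes_jR_{jt}$$

has exactly the margins $P_j^{\beta_t}$. Its total variation distance from $Q_t(\mathbf y^*\in\cdot\,)$ is at most $\delta$. □

## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

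[2] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74**, 97–114.

[3] Balan, R. M., Dumitrescu, L. and Schiopu-Kratina, I. (2008). The asymptotically optimal estimating equation for longitudinal data. Strong consistency. arXiv:0807.2090.

[4] Balan, R. M. and Schiopu-Kratina, I. (2005). Asymptotic results with generalized estimating equations for longitudinal data. *Ann. Statist.* **33**, 522–541.

[5] Bołbotowski, K. and Bouchitté, G. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516.

[6] Chaganty, N. R. and Joe, H. (2004). Efficiency of generalized estimating equations for binary responses. *J. R. Stat. Soc. B* **66**, 851–860.

[7] Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**, 305–334.

[8] Cocci, M. D. and Plagborg-Møller, M. Standard errors for calibrated parameters. arXiv:2109.08109.

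[9] de Oliveira, H., Ishii, Y. and Lin, X. Robust aggregation of correlated information. arXiv:2106.00088.

[10] Dey, S., Basak, G. K. and Das, S. Linear regression: inference based on cluster estimates. arXiv:2602.04691.

[11] Dumitrescu, L. and Schiopu-Kratina, I. Strong consistency and optimality for generalized estimating equations with stochastic covariates. arXiv:1711.04990.

[12] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**, 42–47.

[13] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

[14] Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–1054.

[15] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

[16] Jiang, J., Luan, Y. and Wang, Y.-G. (2007). Iterative estimating equations: linear convergence and asymptotic properties. *Ann. Statist.* **35**, 2233–2260.

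[17] Kertz, R. P. and Rösler, U. (1992). Stochastic and convex orders and lattices of probability measures, with a martingale interpretation. *Israel J. Math.* **77**.

[18] Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

[19] Medovikov, I., Panchenko, V. and Prokhorov, A. Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

[20] Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87**, 823–836.

[21] Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

[22] Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–439.

[23] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

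[24] Xie, M. and Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. *Ann. Statist.* **31**, 310–347.

[25] Zhou, J. and Zhang, Z. Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.
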